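\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb R}
\newcommand{\bS}{\mathbb S}
\newcommand{\bW}{\mathbb W}
\newcommand{\bG}{\mathbb G}
\newcommand{\one}{\mathbf 1}
\newcommand{\lo}{\lesssim_1}

\title{Sharp conditions for the CLT for random quadratic forms\\
in sample means and sample covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\bar z$ and $\bS_n$ be the sample mean and the sample covariance matrix of $n$ i.i.d.\ isotropic vectors in $\R^p$, where $p\to\infty$ and $p=O(n)$. We prove a central limit theorem (CLT) for $\bar z^\top f_n(\bS_n)\bar z$, for smooth functions $f_n$ that may vary on the scale of the spectrum. No independence of the coordinates is needed. We assume only that $\Var(z^\top Az)\le o(\sqrt p)\|A\|_F^2$, and the order $\sqrt p$ is optimal. For linear transforms of i.i.d.\ entries $X$ and $p\asymp n^\kappa$, $0<\kappa\le1$, the CLT for bounded test functions holds for all such transforms if and only if $t^{2+2/(1+\kappa)}P(|X|>t)\to0$. These results correct and strengthen a theorem of Yang, Liu, Pan and Zhou for $p/n\to0$, and extend one of Pan and Zhou for $p/n\to c>0$.
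\end{abstract}

\section{Introduction}

Suppose that we observe
\[
y_j=\mu+\Gamma x_j\in\R^q,\qquad 1\le j\le n,
\]
where $(x_1,\dots,x_n)=(X_{ij})$ is an $m\times n$ matrix of independent copies of a variable $X$ with $EX=0$ and $EX^2=1$. To lower the dimension, one applies a nonrandom $p\times q$ matrix $U$ for which $\Sigma_p=U\Gamma\Gamma^\top U^\top$ is invertible. After standardization the reduced observations are
\begin{equation}\label{model}
z_j=\Sigma_p^{-1/2}U(y_j-\mu)=Bx_j,\qquad B\in\R^{p\times m},\quad BB^\top=I_p .
\end{equation}
Put
\[
\bar z=\frac1n\sum_{j=1}^nz_j,\qquad
\bS_n=\frac1n\sum_{j=1}^n(z_j-\bar z)(z_j-\bar z)^\top,\qquad c_n=\frac pn .
\]
Many statistics for testing the mean are of the form $\bar z^\top f(\bS_n)\bar z$. Hotelling's $T^2$ corresponds to $f(x)=1/x$.

Let $F_c$ be the Mar\v cenko--Pastur law with ratio $c$. It has mean $1$ and variance $c$, and it lives on $[(1-\sqrt c)^2,(1+\sqrt c)^2]$, apart from an atom at $0$ when $c>1$ (see \cite{BS}). Pan and Zhou \cite[Theorem 2]{PZ} proved that
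\begin{equation}\label{Xn}
X_n=\sqrt n\Big[\frac{\bar z^\top f(\bS_n)\bar z}{\|\bar z\|^2}-\int f\,dF_{c_n}\Big]
\end{equation}
is asymptotically normal when $B=I_p$, $EX^4<\infty$, $f$ is analytic and $c_n\to c>0$. For the single function $f(x)=1/x$, Li, Pan and Zhou \cite{LPZ} recently weakened the moment assumption to $t^{5/2}P(|X|>t)\to0$ when $B=I_p$ and $c\in(0,1)$, and they obtained a complete criterion for symmetric $X$.

The work closest to ours is that of Yang, Liu, Pan and Zhou \cite{YLPZ}. They consider \eqref{model} with arbitrary $B$, $EX^4<\infty$, analytic $f$, and $c_n\to0$ at a polynomial rate. Their Theorem 1 asserts that
\begin{equation}\label{old}
\sqrt p\,\Big[\frac{\bar z^\top f(\bS_n)\bar z}{\|\bar z\|^2}-f(1)\Big]
\end{equation}
converges to $N(0,2f(1)^2)$, jointly with a function of $\|\bar z\|^2$. This statement needs a correction, since \eqref{old} vanishes identically for $f\equiv1$. In their equation (3.8), $\|\bar z\|^2$ is replaced by $c_n$, although its fluctuation is of the order under study. We show that the correct statistic is still \eqref{Xn}, and that its limit is $N(0,2f'(1)^2)$.

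We deduce this from a general CLT with four new features.
\begin{itemize}
\item It covers every sequence $p\to\infty$ with $p=O(n)$.
\item The model \eqref{model} is replaced by a variance bound for quadratic forms, of the best possible order.
\item The test functions need not be analytic. They may vary on the scale $\sqrt{c_n}$ of the spectrum, which is the scale of the semicircle law of Bai and Yin \cite{BY} when $c_n\to0$.
\item Within the model \eqref{model}, the fourth moment is replaced by a tail condition that is necessary and sufficient when $p$ grows like a power of $n$.
\end{itemize}

The results are stated in Section 2. Section 3 proves the general CLT. The Appendices contain the moment estimates and the treatment of heavy tails.

\section{CLT for random quadratic forms}

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

\medskip\noindent\textbf{Assumption}:

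{\it
$(A.1)$ For each $n$, $z_1,\dots,z_n$ are independent copies of a vector $z\in\R^p$ with $Ez=0$ and $Ezz^\top=I_p$.

$(A.2)$ $p=p(n)\to\infty$ and $c_n\le c_0$ for a constant $c_0$.

$(A.3)$ There are numbers $1\le K_n=o(\sqrt p)$ such that $\Var(z^\top Az)\le K_n\|A\|_F^2$ for every real symmetric matrix $A$.
}

\medskip
A sequence of smooth functions $f_n:\R\to\R$ is called \emph{admissible} if
\[
\sup_n|f_n(1)|<\infty,\qquad \sup_n c_n^{k/2}\|f_n^{(k)}\|_\infty<\infty\quad\text{for each }k\ge1 .
\]
It is called \emph{bounded} if $\sup_n\|f_n\|_\infty<\infty$. Define
\[
L_n(f)=\frac n{\sqrt p}\Big[\bar z^\top f(\bS_n)\bar z-c_n\int f\,dF_{c_n}\Big].
\]

\begin{theorem}\label{th1}
Assume $(A.1)$--$(A.3)$. For every admissible sequence $(f_n)$,
\begin{equation}\label{clt}
\int f_n^2\,dF_{c_n}\to v\qquad\Longrightarrow\qquad L_n(f_n)\xrightarrow{d}N(0,2v).
\end{equation}
\end{theorem}

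Since $L_n$ is linear, joint convergence for several test functions follows at once.

\begin{corollary}\label{cor}
Assume $(A.1)$--$(A.3)$ and $c_n\to c\in[0,\infty)$. Let $f$ be smooth, with bounded derivatives of all orders $k\ge1$, and let $g$ be continuously differentiable near $c$. Let $X_n$ be given by \eqref{Xn} and let $Y_n=\frac n{\sqrt p}[g(\|\bar z\|^2)-g(c_n)]$. Then
\[
(X_n,Y_n)\xrightarrow{d}N\left(0,\begin{bmatrix}2v_c(f)&0\\0&2g'(c)^2\end{bmatrix}\right),
\]
where $v_0(f)=f'(1)^2$ and $v_c(f)=c^{-1}\{\int f^2dF_c-(\int f\,dF_c)^2\}$ for $c>0$. If $c=0$ and $K_n$ is bounded, it is enough that $f$ be smooth in a neighborhood of $1$.
\end{corollary}

The next theorem allows an infinite fourth moment.

\begin{theorem}\label{th2}
Consider the model \eqref{model} under $(A.2)$. The number $m\ge p$ is arbitrary, and the law of $X$ may depend on $n$.
\begin{enumerate}
\item[(i)] If
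\begin{equation}\label{suff}
E\min\big(X^4,\sqrt{np}\,X^2\big)=o(\sqrt p),
\end{equation}
then \eqref{clt} holds for all bounded admissible sequences, whatever the matrices $B$.
\item[(ii)] Let $B=I_p$ and let $X^2$ be uniformly integrable in $n$. If \eqref{clt} holds for all bounded admissible sequences, then
\begin{equation}\label{nec}
n\sqrt p\;P\big(X^2>M\sqrt{np}\big)\to0,
\end{equation}
where $M$ is a constant depending only on $c_0$.
\item[(iii)] Let the law of $X$ be fixed, and let $p\asymp n^\kappa$ with $0<\kappa\le1$. Then \eqref{clt} holds for all $B$ and all bounded admissible sequences if and only if
\begin{equation}\label{tail}
\lim_{t\to\infty}t^{\alpha}P(|X|>t)=0,\qquad \alpha=2+\frac2{1+\kappa}.
\end{equation}
This condition is already necessary for $B=I_p$.
\end{enumerate}
\end{theorem}

\begin{rmk}
In the model \eqref{model} one can take $K_n=\max(2,EX^4-1)$. So Corollary \ref{cor} applies under the hypotheses of \cite{YLPZ}, with no rate for $c_n\to0$. It shows that \eqref{old} equals
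\[
\frac{p^{3/2}}n\Big(\frac{f''(1)}2+o(1)\Big)+O_P(\sqrt{c_n}).
\]
By Theorem \ref{th1}, the singular covariance matrix given in \cite{YLPZ} belongs instead to the pair $(L_n(f),Y_n)$.
\end{rmk}

\begin{rmk}
Variance bounds for quadratic forms are a familiar substitute for independence in the study of eigenvalues; see Bai and Zhou \cite{BZ} and Gu\'edon et al.\ \cite{GLPP}. A Poincar\'e inequality with constant $C_P$ gives $K_n\le4C_P$. Every isotropic log-concave law has $C_P=O(\log p)$ by Klartag \cite{Kl}, so all these laws satisfy $(A.3)$. So do spherical laws with $\Var\|z\|^2=o(p^{3/2})$, and vectors with four-wise independent coordinates whose fourth moments are uniformly $o(\sqrt p)$.
\end{rmk}

\begin{rmk}
In $(A.3)$, $o(\sqrt p)$ cannot be replaced by any fixed multiple of $\sqrt p$, for any sequence $p(n)$ as in $(A.2)$. Indeed, let $X$ be symmetric, with $X^2=2M\sqrt{np}$ on an event of probability $\varepsilon/(n\sqrt p)$. Off this event let $X^2$ be the constant that makes $EX^2=1$. Then $X^2$ is uniformly integrable and $EX^4=4M^2\varepsilon\sqrt p+O(1)$, while \eqref{nec} fails.
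\end{rmk}

\begin{rmk}
For $p\asymp n$ the exponent in \eqref{tail} is $3$. Under this condition the proof of Corollary \ref{cor} gives the conclusion of \cite[Theorem 2]{PZ} for all $B$ and all smooth $f$ that are bounded together with their derivatives. The smaller exponent $5/2$ of \cite{LPZ} therefore does not extend to general test functions. Theorem \ref{th2} makes no claim about unbounded sequences, such as the one used for Corollary \ref{cor} when $c=0$. Our proofs use a fixed finite number of derivatives, which we have not optimized.
\end{rmk}

\section{Proofs of Theorem \ref{th1} and Corollary \ref{cor}}

Write $K=K_n$. We take $n$ so large that $K\le\sqrt p$. Set
\[
N=\sqrt{np},\qquad \rho=\sqrt{c_n}=\frac pN=\frac Nn,\qquad h=\sqrt n\,\bar z,
\]
\[
W=\frac1N\Big(\sum_{j=1}^nz_jz_j^\top-nI\Big),\qquad
\bW=\frac{\bS_n-I}\rho=W-\frac{hh^\top}N .
\]
Let $\nu$ be the image of $F_{c_n}$ under $x\mapsto(x-1)/\rho$; it is supported in $[-2,2+\rho]$. Let $\hat\nu$ be the random positive measure defined by $\int\phi\,d\hat\nu=p^{-1}h^\top\phi(\bW)h$. With $\phi_n(t)=f_n(1+\rho t)$,
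\[
L_n(f_n)=\sqrt p\int\phi_n\,d(\hat\nu-\nu).
\]
Admissibility means that $\phi_n(0)$ and each $\|\phi_n^{(k)}\|_\infty$, $k\ge1$, are bounded in $n$. The main step is the case of compact support.

\begin{lemma}\label{lem1}
Assume $(A.1)$--$(A.3)$. Let $\phi_n$ be real smooth functions supported in a fixed bounded interval, with $\sup_n\|\phi_n^{(k)}\|_\infty<\infty$ for each $k\ge0$. Put $Z_n=\sqrt p\int\phi_n\,d(\hat\nu-\nu)$ and $v_n=\int\phi_n^2\,d\nu$. Then
\[
EZ_n=O(K/\sqrt p),\qquad Ee^{itZ_n}-e^{-v_nt^2}\to0\quad(t\in\R).
\]
\end{lemma}

We prove it by the method of Stein and A.~N.~Tikhomirov, which derives a differential equation for the characteristic function.

\subsection{Resolvent identities and estimates}

Let $w$ range over a bounded subset of $\mathbb C\setminus\R$, and let $\eta=|\Im w|$. Define
\[
G=(W-w)^{-1},\qquad Q=h^\top Gh,\qquad y=\frac{Gh}{\sqrt p},
\]
\[
\Lambda=\max(1,-\lambda_{\min}(W)),\qquad \gamma=1+\frac{\|h\|}{\sqrt p}.
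\]
The raw observations are not used again, so the letter $y$ is free. A subscript $j$ on any of $W,h,G,Q,y,\Lambda,\gamma$ means that $z_j$ is replaced by $0$, with $n,N,\rho$ unchanged. Note that $\Lambda\le\Lambda_j$. Let
\[
a_j=z_j^\top y_j,\qquad \beta_j=\frac1{1+z_j^\top G_jz_j/N},\qquad b_1=\frac1{1+\tr G_1/N}.
\]
The symbol $E_1$ denotes integration over $z_1$ alone.

We write $A\lesssim A'$ if $|A|\le C\eta^{-k}A'$, and $A\lo A'$ if $|A|\le C(\Lambda_1/\eta)^kA'$. Here $C$ and $k$ do not depend on $n$ or $w$. Lemma \ref{mom} shows that $E\Lambda_1^k\gamma_1^4=O(1)$ for every $k$. We use this without comment when taking expectations in bounds of the second kind.

The Sherman--Morrison formula gives $G=G_j-N^{-1}\beta_jG_jz_jz_j^\top G_j$ and $Gz_j=\beta_jG_jz_j$. Since $h=h_j+z_j/\sqrt n$, it follows that
\begin{equation}\label{upd}
y=y_j+N^{-1}(1-a_j)Gz_j,\qquad Q=Q_j+\rho\,[1-\beta_j(1-a_j)^2].
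\end{equation}
By Lemma \ref{inv}, the equality $|\Im\beta_1^{-1}|=\eta\|G_1z_1\|^2/N$, and $(A.3)$,
\begin{equation}\label{beta}
|\beta_1|+|b_1|\lo1,\qquad |\beta_1|\,\|G_1z_1\|^2\le N/\eta,\qquad E_1|\beta_1-b_1|^2\lo K/n .
\end{equation}

Let $s(w)=\int(t-w)^{-1}d\nu(t)$. In our variables the Mar\v cenko--Pastur equation reads
\begin{equation}\label{MP}
(1+ws)(1+\rho s)+s^2=0 .
\end{equation}
Put $b=1/(1+\rho s)$ and $r=bs$. Then $r=\rho+(1+\rho w)s$ and $b=1-\rho r$, so $|b|+|b|^{-1}\lesssim1$. Writing $Q=n^{-1/2}\sum_jz_j^\top G(h_j+z_j/\sqrt n)$, we obtain
\begin{equation}\label{dec}
Q-pr=\rho\sum_{j=1}^n\beta_ja_j+(1+\rho w)(\tr G-ps).
\end{equation}
Finally, the third moments of $z$ define a nonrandom linear map $T(A)=E[(z^\top Az)z]$ from $\mathbb C^{p\times p}$ to $\mathbb C^p$.

The following estimates are proved in Appendix A.2.

\begin{lemma}\label{lem2}
Under $(A.1)$--$(A.3)$, for each fixed $k$,
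\begin{gather}
E|\tr G-ps|^2\lesssim K^2,\qquad E|\beta_1-b|^4\lesssim p^{-1/8},\label{e1}\\
E\Lambda_1^k|a_1|^4\lesssim1,\label{e2}\\
E\|T(y_1y_1^\top)\|^2\lesssim K^2/p,\label{e3}\\
\sqrt n\,E|E_1(\beta_1a_1)|\lesssim K/\sqrt p .\label{e4}
\end{gather}
\end{lemma}

In a fixed direction, the fourth moment of $z$ can be of order $K$ and the third of order $\sqrt K$. The point of \eqref{e2} and \eqref{e3} is that, in the random direction $y_1$, the fourth moment is bounded and the third is negligible.

\subsection{Linearization and convergence of the mean}

We use the Helffer--Sj\"ostrand formula (see \cite{Da}). Let $\theta$ be a smooth even cutoff on $[-1,1]$ that equals $1$ near $0$, and put
\[
\tilde\phi(u+iv)=\theta(v)\sum_{j\le k}\phi_n^{(j)}(u)\frac{(iv)^j}{j!},\qquad d\sigma=\pi^{-1}\bar\partial\tilde\phi\,du\,dv .
\]
Then $\sigma$ is supported in a fixed compact set, and
\begin{equation}\label{HS}
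\phi_n(t)=\int\frac{d\sigma(w)}{t-w},\qquad \int\eta^{-k}\,d|\sigma|=O(1).
\end{equation}
We fix $k$ larger than the finitely many exponents that occur, so that bounds with $\lesssim$ can be integrated against $|\sigma|$. The integral $\int F\,d\sigma$ is real whenever $F(\bar w)=\overline{F(w)}$.

Let $\hat r=Q/p$. By \eqref{dec}, \eqref{e1} and \eqref{e4}, $|EQ-pr|\lesssim K$. By \eqref{upd} and \eqref{e2}, $E|Q-Q_1|^2\lesssim\rho^2$. The Efron--Stein inequality \eqref{ES} then gives $\Var Q\lesssim p$. Hence
\begin{equation}\label{rhat}
|E\hat r-r|\lesssim K/p,\qquad E|\hat r-r|^2+E|Q_1/p-r|^2\lesssim1/p .
\end{equation}
As in \cite{PZ}, a rank one identity passes from $W$ to $\bW$. It shows that the Stieltjes transform of $\hat\nu$ is $\hat s=\hat r/(1-\rho\hat r)$. Since also $s=r/(1-\rho r)$,
\[
\hat s-s-b^{-2}(\hat r-r)=\rho b^{-2}(1+\rho\hat s)(\hat r-r)^2 .
\]
Both $|\hat s|$ and $|\hat r|$ are at most $\gamma^2/\eta$. So the right side is $\lesssim|\hat r-r|^2$ when $\gamma\le3$, and the left side is always $\lesssim\gamma^2$. By \eqref{rhat} and Lemma \ref{mom}, their common value has $L^1$ norm $\lesssim1/p$. Therefore
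\[
E|Z_n-\Xi|=O(p^{-1/2}),\qquad\text{where}\quad \Xi=\frac1{\sqrt p}\int b^{-2}(Q-pr)\,d\sigma .
\]
Together with \eqref{rhat}, this proves the first assertion of Lemma \ref{lem1}.

\subsection{Convergence of the characteristic function}

Define the real random variables
\[
A=\int b^{-2}\beta_1a_1\,d\sigma,\qquad D=\int b^{-2}[1-\beta_1(1-a_1)^2]\,d\sigma .
\]
By \eqref{e2}, $EA^4+ED^2=O(1)$. By \eqref{upd}, $\Xi=\Xi_1+D/\sqrt n$, where $\Xi_1$ does not depend on $z_1$.

Let $\psi(t)=Ee^{it\Xi}$. All errors below are uniform for bounded $t$. From \eqref{dec}, \eqref{e1} and exchangeability,
\[
\psi'(t)=i\sqrt n\,E\big[Ae^{it\Xi_1}e^{itD/\sqrt n}\big]+o(1).
\]
We expand the last exponential, using $|e^{ix}-1-ix|\le2|x|^{3/2}$. The constant term contributes at most $\sqrt n\,E|E_1A|$, which is $o(1)$ by \eqref{e4}. The remainder contributes at most $Cn^{-1/4}(EA^4)^{1/4}(ED^2)^{3/4}=o(1)$. Thus
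\begin{equation}\label{ode}
\psi'(t)=-t\,E\big[e^{it\Xi_1}E_1(AD)\big]+o(1).
\end{equation}

By H\"older's inequality, \eqref{e1} and \eqref{e2}, replacing $\beta_1$ by $b$ in $A$ and $D$ changes $AD$ by $o(1)$ in $L^1$. Let a prime indicate evaluation at $w'$. We have
\[
E_1a_1=0,\qquad E_1a_1a_1'=y_1^\top y_1',\qquad E_1a_1a_1'^{\,2}=y_1^\top T(y_1'y_1'^\top).
\]
The last quantity is negligible by \eqref{e3} and the Cauchy--Schwarz inequality. So, up to $o(1)$ in $L^1$,
\[
E_1(AD)=2\iint\frac{y_1^\top y_1'}{bb'}\,d\sigma(w)\,d\sigma(w'),\qquad
y_1^\top y_1'=\frac{Q_1-Q_1'}{p(w-w')}.
\]
Here $Q_1/p$ may be replaced by $r$, at a cost of $O(p^{-1/2})$ in $L^1$. For $|w-w'|\ge\eta/4$ this is immediate from \eqref{rhat}. Otherwise, apply Cauchy's formula to the analytic function $Q_1/p-r$ on the circle of radius $\eta/2$ about $w$, and then use \eqref{rhat}. Since $r-r'=bb'(s-s')$, the resulting expression is
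\[
2\iint\frac{s-s'}{w-w'}\,d\sigma(w)\,d\sigma(w')=2\int\phi_n^2\,d\nu=2v_n .
\]
Now \eqref{ode} becomes $\psi'(t)=-2v_nt\psi(t)+o(1)$. As $v_n$ is bounded and $\psi(0)=1$, we get $\psi(t)=e^{-v_nt^2}+o(1)$. This proves Lemma \ref{lem1}.\qed

\begin{proof}[Proof of Theorem \ref{th1}]
Let $R=26+\sqrt{c_0}$. Fix a smooth compactly supported $\chi:\R\to[0,1]$ that equals $1$ on $[-R,R]$. Lemma \ref{lem1} applies to $\chi\phi_n$, and $|\phi_n(t)|\le C(1+|t|)$. It is therefore enough to prove
\begin{equation}\label{out}
E\int(1-\chi(t))\,|t|\,d\hat\nu(t)=O(K/p).
\end{equation}
Let $\vartheta=\Var\|z\|^2\le Kp$. Direct expansion gives
\begin{equation}\label{h4}
E(z_1^\top h)^2=p+\frac{p^2+\vartheta-p}n,\qquad E\|h\|^4=p^2+2p+\frac{\vartheta-2p}n .
\end{equation}
Hence
\[
Eh^\top(\bS_n-I)h=E(z_1^\top h)^2-\frac{E\|h\|^4}n-p=O(Kp/n),
\]
and so $E\int t\,d\hat\nu=O(K/N)=O(K/p)$. Since $\int t\chi\,d\nu=0$, Lemma \ref{lem1} gives $E\int t\chi\,d\hat\nu=O(K/p)$. Thus \eqref{out} holds with $t$ in place of $|t|$.

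It remains to bound the contribution of negative $t$. We have
\[
-\lambda_{\min}(\bW)\le\min(1/\rho,\ \Lambda+\rho\gamma^2)\le\Lambda+\gamma,
\]
and the total mass of $\hat\nu$ is at most $\gamma^2$. Consequently
\[
\int_{t<-R}|t|\,d\hat\nu\le2\Lambda^3I(\Lambda>13)+2\gamma^3I(\gamma>13).
\]
By Lemma \ref{mom}, the right side has expectation $O(1/p)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The sequence $f_n=(f-\int f\,dF_{c_n})/\rho$ is admissible. It satisfies $\int f_n\,dF_{c_n}=0$ and $\int f_n^2\,dF_{c_n}\to v_c(f)$. By Theorem \ref{th1}, $(L_n(f_n),L_n(1))$ converges to a pair of independent centered normal variables with variances $2v_c(f)$ and $2$. In particular $\|\bar z\|^2/c_n\to1$ in probability. The claim follows because
\[
X_n=\frac{c_n}{\|\bar z\|^2}L_n(f_n),\qquad Y_n=g'(c)L_n(1)+o_P(1).
\]

For the last assertion we use \cite[Theorem 1]{Ti}, with exponent $4$. It states that if $n\ge2p$ and the one-dimensional marginals of $z$ have fourth moments bounded by a constant, then with probability at least $1-1/p$,
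\[
\Big\|\frac1n\sum_jz_jz_j^\top-I\Big\|\le C\Big(\frac1n\max_j\|z_j\|^2+\sqrt{c_n}\,(1+\log^4c_n)\Big).
\]
When $K$ is bounded, this applies by \eqref{basic}, and $\max_j\|z_j\|^2\le p+O_P(N)$ by Chebyshev's inequality. Also $E\|\bar z\|^2=c_n$. So if $c=0$, then $\|\bS_n-I\|\to0$ in probability, and only the values of $f$ near $1$ matter.
\end{proof}

\appendix
\section*{Appendices}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}

Appendix A.1 collects auxiliary results, and Appendix A.2 proves Lemma \ref{lem2}. Theorem \ref{th2} is proved in Appendices A.3 and A.4.

\subsection{Some lemmas}

Assumption $(A.3)$ extends to all complex matrices, by symmetrizing and separating real and imaginary parts. For nonrandom complex $A$ and $u$, it yields
\begin{equation}\label{basic}
\begin{gathered}
E|z^\top Az|^2\le2p\|A\|_F^2,\qquad E|z^\top u|^4\le2K\|u\|^4,\\
E|z^\top u|^2\|Az\|^2\le2K\|u\|^2\|A\|_F^2 .
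\end{gathered}
\end{equation}
The last bound follows from the second by applying the Cauchy--Schwarz inequality to each row of $A$. Since the coordinates of $z$ are centered and orthonormal, Bessel's inequality gives
\begin{equation}\label{Bes}
\|E(Yz)\|^2\le E|Y-a|^2
\end{equation}
for every square integrable scalar $Y$ and every constant $a$.

We use the Efron--Stein inequality in the following form. Let $F$ be a symmetric vector-valued function of at most $n$ observations, and let $F'$ not depend on $z_1$. Then
\begin{equation}\label{ES}
E\|F-EF\|^2\le nE\|F-F'\|^2 .
\end{equation}

\begin{alemma}\label{inv}
Let $H$ be real symmetric with $\lambda_{\min}(H)\ge-\Lambda$, let $V$ be a real matrix, and let $a\ge0$. Then
\[
\big\|(I+V^\top(H-w)^{-1}V)^{-1}\big\|\le\frac{|w+\Lambda|}\eta,\qquad
\big|1+a\tr(H-w)^{-1}\big|^{-1}\le\frac{|w+\Lambda|}\eta .
\]
\end{alemma}

\begin{proof}
For $t\ge-\Lambda$ we have $(w+\Lambda)/(t-w)=-1+(t+\Lambda)/(t-w)$, whose imaginary part is zero or has the sign of $\Im w$. Hence, for every unit vector $x$,
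\[
\big|\Im\big[(w+\Lambda)\,x^*(I+V^\top(H-w)^{-1}V)x\big]\big|\ge\eta .
\]
The same argument applies to the trace.
\end{proof}

The next proof uses the barrier method of Batson, Spielman and Srivastava \cite{BSS} and of Srivastava and Vershynin \cite{SV}. The explicit shift is a variant of Yaskov's \cite{Ya}. The idea of adding a regularizing shift is taken from Chafa\"\i\ and Tikhomirov \cite{CT}.

\begin{alemma}\label{bar}
Assume $(A.1)$ and the variance bound in $(A.3)$, with $1\le K\le\sqrt p$. Let $A_k=\sum_{j\le k}z_jz_j^\top$. For $k\le n$ and $t>0$,
\[
P\big(\lambda_{\min}(A_k)\le k-(11+t)N\big)\le\exp(-t^2\sqrt p/4).
\]
\end{alemma}

\begin{proof}
We construct numbers $\ell_k<\lambda_{\min}(A_k)$ and write $R_k=(A_k-\ell_k)^{-1}$. Start from $\ell_0=-N$, so that $\tr R_0=\rho$. Given $R=R_{k-1}$, put
\[
x=\frac{z_k^\top R^2z_k}{\tr R^2},\qquad \theta=z_k^\top Rz_k,\qquad
\delta_k=\frac x{1+\theta+2\|R\|x},\qquad \ell_k=\ell_{k-1}+\delta_k-\rho .
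\]
Let $e=1-\delta_k\|R\|>1/2$ and $R'=(R^{-1}-\delta_k)^{-1}$. Then $R'$ commutes with $R$, $R\le R'\le R/e$, and $\delta_k(1+\theta)\le xe^2$. In particular $\ell_{k-1}+\delta_k<\lambda_{\min}(A_{k-1})$. By the Sherman--Morrison formula,
\begin{align*}
\tr(A_k-\ell_k-\rho)^{-1}-\tr R
&=\delta_k\tr RR'-\frac{z_k^\top R'^2z_k}{1+z_k^\top R'z_k}\\
&\le\Big(\frac{\delta_k}e-\frac{xe}{1+\theta}\Big)\tr R^2\le0 .
\end{align*}
Convexity now gives $\tr R_k+\rho\tr R_k^2\le\tr R_{k-1}$. Hence $\tr R_k\le\rho$ and $\sum_{k\ge1}\tr R_k^2\le1$. It follows that $\sum_{k=0}^{n-1}\|R_k\|\le\sqrt{2n}$.

Let $E'$ denote conditional expectation given the observations preceding the current step. The variance bound gives $E'x=1$, $E'x^2\le2K$ and $E'x\theta\le\rho+K\|R\|$. Since $\delta_k\ge x(1-\theta-2\|R\|x)$, we get
\[
E'\delta_k\ge1-\rho-5K\|R_{k-1}\| .
\]
Using $n\rho=N$ and $K\sqrt n\le N$, we obtain
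\[
\ell_k\ge k-11N+\sum_{j\le k}(\delta_j-E'\delta_j).
\]
Finally $\delta_j\ge0$ and $E'\delta_j^2\le2K$, so $E'\exp(-u(\delta_j-E'\delta_j))\le\exp(u^2K)$ for $u>0$. By Chernoff's bound, the sum is at most $-tN$ with probability at most $\exp(-t^2N^2/(4Kn))$.
\end{proof}

\begin{alemma}\label{mom}
For each $k\ge0$,
\[
E\Lambda^k\gamma^4=O(1),\qquad E[\Lambda^k\gamma^4;\Lambda>13]=O(1/p).
\]
The same holds with one or two observations deleted. Moreover $E[\gamma^4;\gamma>3]=O(1/p)$.
\end{alemma}

\begin{proof}
By Lemma \ref{bar}, for large $n$ we have $P(\Lambda>12+t)\le\exp(-t^2\sqrt p/4)$, even after deleting up to six observations.

Let $\xi_j=\|z_j\|I(\|z_j\|>N)$, and let $h^\circ$ be the centered version of $n^{-1/2}\sum_jz_jI(\|z_j\|\le N)$. Since $E\xi_j\le p/N$,
\[
\|h\|\le\|h^\circ\|+n^{-1/2}\sum_j\xi_j+\sqrt p .
\]
Rosenthal's inequality, which is valid in Hilbert space, and $E\|z\|^4\le2p^2$ give
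\[
E\|h^\circ\|^8\le C(p^4+n^{-3}N^4p^2)\le Cp^4,\qquad
E\Big(\sum_j\xi_j\Big)^4\le C(np^2+N^4)\le Cn^2p^2 .
\]
Let $F(x)=x^k$ or $F(x)=x^kI(x>13)$. We bound $EF(\Lambda)\|h^\circ\|^4$ by the Cauchy--Schwarz inequality. In each term $EF(\Lambda)\xi_{j_1}\cdots\xi_{j_4}$, we delete the observations $j_1,\dots,j_4$ from $\Lambda$. This can only increase $\Lambda$, and it makes $\Lambda$ independent of the product. The tail bound for $\Lambda$ now gives the first two assertions.

The last assertion follows from $E\|h\|^2=p$ and $\Var\|h\|^2=O(p)$; see \eqref{h4}.
\end{proof}

\subsection{The proofs of \eqref{e1}--\eqref{e4}}

\textbf{Proof of \eqref{e1}.}
We have $\tr G-\tr G_1=-\beta_1z_1^\top G_1^2z_1/N$. By \eqref{beta}, $(A.3)$ and \eqref{basic},
\[
E|\tr G-\tr G_1|^2\lesssim\rho^2,\qquad E\big|\tr G-\tr G_1+b_1\tr G_1^2/N\big|^2\lesssim K/n .
\]
So \eqref{ES} gives $\Var\tr G\lesssim K$, and hence $\Var\tr G_1\lesssim K$.

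Let $s_1=\tr G_1/p$, $\bar s=Es_1$ and $\xi=(z_1^\top G_1z_1-\tr G_1)/N$. From $\beta_1=b_1-b_1^2\xi+b_1^2\beta_1\xi^2$ we get $|E\beta_1-Eb_1|\lesssim K/n$. Take expectations in the identity
\[
p+w\tr G=\tr WG=\sum_j(1-\beta_j)-\tr G/\rho,
\]
and use $1-b_1=\rho s_1-\rho^2s_1^2b_1$. This gives
\[
|1+w\bar s+Es_1^2b_1|\lesssim K/p .
\]
Moreover,
\[
(1+\rho\bar s)s_1^2b_1-\bar s^2=(s_1-\bar s)(s_1+\bar s+\rho s_1\bar s)b_1,
\]
and the expectation of the right side is $\lesssim\sqrt K/p$. Therefore $|(1+w\bar s)(1+\rho\bar s)+\bar s^2|\lesssim K/p$. Subtracting \eqref{MP},
\[
|\bar s-s|\cdot|(1+\rho w)(\bar s+s)+w+\rho|\lesssim K/p .
\]
Both $\bar s$ and $s$ are Stieltjes transforms of probability measures on $\{t:1+\rho t\ge0\}$, and
\[
\frac{1+\rho w}{t-w}=\frac{1+\rho t}{t-w}-\rho .
\]
So the imaginary part of the second factor has modulus at least $\eta$. Thus $|\bar s-s|\lesssim K/p$, which proves the first bound.

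Since $b_1-b=-\rho bb_1(s_1-s)$, we also get $E|\beta_1-b|\lesssim\sqrt{K/n}+K/p\lesssim p^{-1/4}$. The second bound follows from this, $E|\beta_1-b|^7\lesssim1$ and the Cauchy--Schwarz inequality.\qed

\medskip
The remaining three estimates concern a sample of size $n-1$ and one independent vector. \emph{For the rest of Appendix A.2 we relabel.} The sample is $z_1,\dots,z_{n-1}$, and $G,y,\Lambda,\gamma$ refer to it. The independent vector is $z$, and $E_z$ integrates over it. The subscript $1$ denotes the deletion of one more observation. Formulas \eqref{upd} and \eqref{beta} remain valid. Put
\[
\beta=\frac1{1+z^\top Gz/N},\qquad \tilde\beta=\frac1{1+z^\top G_1z/N},
\]
\[
\tau=E_z(\beta z),\qquad \tau_1=E_z(\tilde\beta z)=E_1(\beta_1z_1).
\]
Then $|\beta|+|\tilde\beta|\lo1$. By \eqref{Bes}, the last bound in \eqref{beta} and its analogue for $\beta$,
\begin{equation}\label{tau}
\|\tau\|^2+\|\tau_1\|^2\lo K/n .
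\end{equation}

\noindent\textbf{Proof of \eqref{e2}.}
Let $\zeta=z^\top y$, $\zeta_1=z^\top y_1$ and $\ell=z^\top Gz_1$. We must bound $E\Lambda^k|\zeta|^4$. By \eqref{upd},
\[
\delta:=\zeta-\zeta_1=N^{-1}(1-a_1)\ell .
\]
By \eqref{beta} and \eqref{basic},
\begin{equation}\label{ell}
\|Gz_1\|^2\lo N,\qquad E_z|\ell|^4\lo KN^2,\qquad E_1|1-a_1|^4\lo K\gamma_1^4 .
\end{equation}
In particular $E|\delta|^4\lesssim K^2/N^2\le1$.

Put $H(x)=|x|^2\bar x$. Since $\zeta=N^{-1}\sum_jz^\top Gz_j$, exchangeability gives
\[
E|\zeta|^4=\frac{n-1}N\,E\,\ell H(\zeta).
\]
As $|H(\zeta)-H(\zeta_1)|\le C(|\zeta_1|^2|\delta|+|\delta|^3)$, we obtain
\begin{equation}\label{three}
E|\zeta|^4\le\frac1\rho|E\ell H(\zeta_1)|+\frac CpE|\zeta_1|^2|\ell|^2|1-a_1|+\frac C{pN^2}E|\ell|^4|1-a_1|^3 .
\end{equation}

For the first term, note that $E_1\ell=z^\top G_1\tau_1$. By \eqref{basic} and \eqref{tau}, its $L^4$ norm is $\lesssim K^{3/4}n^{-1/2}\le\rho$. So the first term is $\lesssim(E|\zeta_1|^4)^{3/4}$.

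For the second term, let $\Omega=E_z(|\zeta_1|^2zz^\top)$. For every real matrix $A$, the variance bound gives
\[
|\tr\Omega A|\le\|y_1\|^2(|\tr A|+K\|A\|_F),\qquad\text{so}\qquad \|\Omega\|_F\le2\sqrt p\,\|y_1\|^2 .
\]
Now $E_z|\zeta_1|^2|\ell|^2=|\beta_1|^2z_1^\top G_1^*\Omega G_1z_1$. By the Cauchy--Schwarz inequality in $z_1$ and the first bound in \eqref{basic},
\[
E_1E_z|\zeta_1|^2|\ell|^2|1-a_1|\lo p\gamma_1^3 .
\]
So the second term is $\lesssim1$. By \eqref{ell}, the third term is $\lesssim K^2/p\le1$.

Thus the finite number $x=(E|\zeta|^4)^{1/4}$ satisfies $x^4\lesssim1+x^3$, and so $x\lesssim1$. Finally, by \eqref{basic} and Lemma \ref{mom},
\[
E\Lambda^k|\zeta|^4\le13^kx^4+2K\eta^{-4}E[\Lambda^k\gamma^4;\Lambda>13]\lesssim1 .
\]
This proves \eqref{e2}.\qed

\medskip\noindent\textbf{Proof of \eqref{e3}.}
Let $d=y-y_1=N^{-1}(1-a_1)\beta_1G_1z_1$. For any matrix $A$ that does not depend on $z_1$, \eqref{basic} and \eqref{ell} give
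\begin{equation}\label{d}
nE_1\|Ad\|^2\lo\frac Kp\gamma_1^2\|A\|_F^2,\qquad nE_1\|d\|^4\lo\frac Kp\gamma_1^4 .
\end{equation}
Also $Ey=\frac{n-1}NE(G_1\tau_1)$, so $\|Ey\|^2\lesssim K/p$ by \eqref{tau}. Using \eqref{ES} and \eqref{d} with $A=u^\top$, we get
\begin{equation}\label{iso}
E|u^\top y|^2\lesssim\frac Kp\|u\|^2\qquad\text{for every nonrandom }u\in\mathbb C^p .
\end{equation}
Applying the Cauchy--Schwarz inequality to each row of $Eyy^\top$, we deduce
\[
\|Eyy^\top\|_F^2\le E\|y\|^2\sup_{\|u\|=1}E|u^\top y|^2\lesssim K/p .
\]
By \eqref{Bes} and $(A.3)$, $\|T(A)\|^2\le K\|A\|_F^2$. Hence $\|ET(yy^\top)\|^2\lesssim K^2/p$.

To bound the variance, put $T_u=E[(z^\top u)zz^\top]$ for $u\in\mathbb C^p$. Since $\tr T_uA=u^\top T(A)$, we have $\|T_u\|_F^2\le K\|u\|^2$. Now
\[
T(yy^\top)-T(y_1y_1^\top)=2T_{y_1}d+T(dd^\top).
\]
By \eqref{ES} and \eqref{d}, $E\|T(yy^\top)-ET(yy^\top)\|^2\lesssim K^2/p$. This proves \eqref{e3}.\qed

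\medskip\noindent\textbf{Proof of \eqref{e4}.}
We must bound $\sqrt n\,E|\tau^\top y|$. By \eqref{tau} and \eqref{iso}, $\sqrt n\,E|(E\tau)^\top y|\lesssim K/\sqrt p$. Since $E\|y\|^2\lesssim1$, it remains to show that
\begin{equation}\label{vtau}
E\|\tau-E\tau\|^2\lesssim\frac{K^2}{np}.
\end{equation}
Let $\omega=\beta_1(z^\top G_1z_1)^2/N^2$. Then $\beta-\tilde\beta=\beta\tilde\beta\omega$. Hence
\[
\beta-\tilde\beta=\tilde\beta^2\omega+e,\qquad |e|=|(\beta-\tilde\beta)\tilde\beta\omega|\lo|\omega|\min(1,|\omega|)\le|\omega|^{3/2}.
\]
Define $\tilde T(A)=E_z[\tilde\beta^2(z^\top Az)z]$. This linear map does not depend on $z_1$, and
\begin{equation}\label{dtau}
\tau=\tau_1+N^{-2}\beta_1\tilde T(G_1z_1z_1^\top G_1)+E_z(ez).
\end{equation}

Split $z^\top Az$ into $\tr A$ and its centered part. By \eqref{Bes},
\[
\|\tilde T(A)\|\lo\sqrt K\|A\|_F+|\tr A|\,(E_z|\tilde\beta^2-b_1^2|^2)^{1/2}\lo\sqrt K\|A\|_F .
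\]
Thus each of the $p$ coordinates of $\tilde T(G_1z_1z_1^\top G_1)$ is a quadratic form in $z_1$ whose matrix has Frobenius norm $\lo\sqrt K$. The $E_1$-mean of this vector is $\tilde T(G_1^2)$, and $\|\tilde T(G_1^2)\|^2\lo Kp$. By $(A.3)$ and \eqref{beta},
\[
nN^{-4}E_1\big\|\beta_1\tilde T(G_1z_1z_1^\top G_1)-b_1\tilde T(G_1^2)\big\|^2\lo nN^{-4}K^2p=\frac{K^2}{np}.
\]

For the last term of \eqref{dtau}, let $\varsigma=|\beta_1|\,\|G_1z_1\|^2$. Then $E_z|\omega|^2\le2K\varsigma^2/N^4$, and \eqref{beta} gives $\varsigma^3\lo N\|z_1\|^4$. Test $E_z(ez)$ against a unit vector and use H\"older's inequality with exponents $4/3$ and $4$. This gives
\[
\|E_z(ez)\|^2\lo K^{1/2}(E_z|\omega|^2)^{3/2}\lo K^2\|z_1\|^4/N^5 .
\]
Hence
\[
nE\|E_z(ez)\|^2\lesssim\frac{nK^2p^2}{N^5}=\frac{\rho K^2}{np}.
\]
Now \eqref{vtau} follows from \eqref{ES} with $F'=\tau_1+N^{-2}b_1\tilde T(G_1^2)$.\qed

\subsection{Truncation and the proof of Theorem \ref{th2}(i)}

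We use the row-dependent truncation level of \cite{YLPZ}. Under \eqref{suff} the truncation may alter a growing number of observations, so their effect has to be estimated. Put
\[
K=1+E\min(X^4,NX^2)=o(\sqrt p),\qquad \varepsilon=K/N=o(n^{-1/2}).
\]
Then $E[X^2;X^2>N]\le\varepsilon$. Let $B_1,\dots,B_m$ be the columns of $B$, which we may assume to be nonzero. They satisfy $\|B_i\|\le1$ and $\sum_iB_iB_i^\top=I$.

\medskip\noindent\textbf{First step: the truncated sample.}
Call observation $j$ \emph{good} if $X_{ij}^2\|B_i\|^2\le N$ for all $i$. Let $J$ be the set of bad indices, and let $\pi_n=P(1\in J)$. Then
\[
\pi_n\le\sum_i\|B_i\|^2\varepsilon/N=\rho\varepsilon=K/n,
\]
so $|J|=O_P(K)$. Conditionally on being good, an observation still has independent entries $X_i'$, with
\[
|EX_i'|\le2\|B_i\|\varepsilon/\sqrt N,\qquad \Var X_i'=1+O(\varepsilon),\qquad EX_i'^4\le2K/\|B_i\|^2 .
\]
The mean $u$ and the covariance matrix $\Sigma$ of $z'=\sum_iX_i'B_i$ therefore satisfy
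\begin{equation}\label{uS}
n\|u\|^2\le4K^2/N=o(1),\qquad \|\Sigma-I\|=O(\varepsilon).
\end{equation}
For symmetric $A$,
\[
\sum_iEX_i'^4\,(B_i^\top AB_i)^2\le2K\sum_i\|AB_i\|^2=2K\|A\|_F^2 .
\]
By the variance formula for quadratic forms in independent variables, $z''=\Sigma^{-1/2}(z'-u)$ satisfies $(A.1)$ and $(A.3)$ with constant $CK$.

Replace each bad observation by an independent copy of $z'$. The resulting sample $(z_j')$ is i.i.d.\ and independent of $J$. Let $(z_j'')$ be its standardization. In this subsection, primes refer to these two samples.

Let $\phi_n$ be as in Lemma \ref{lem1}, or let $\phi_n\equiv1$. We claim that
\begin{equation}\label{cmp}
\int\phi_n\,d(\hat\nu-\hat\nu'')=o_P(p^{-1/2}).
\end{equation}
Given this claim, \eqref{out} for $\hat\nu''$ implies $\int(1-\chi)\,d\hat\nu=o_P(p^{-1/2})$. So \eqref{cmp} extends to all bounded admissible sequences, and Theorem \ref{th1} for $(z_j'')$ completes the proof.

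\medskip\noindent\textbf{Second step: comparison of $\hat\nu'$ and $\hat\nu''$.}
Write $\bG=(\bW-w)^{-1}$. We have $\bS_n'=\Sigma^{1/2}\bS_n''\Sigma^{1/2}$ and $\|\Sigma^{-1/2}h'-h''\|=o(1)$. The matrices $\Sigma^{1/2}\bG'\Sigma^{1/2}$ and $\bG''$ have norm $O(1/\eta)$. Their inverses differ by $(1+\rho w)(I-\Sigma^{-1})/\rho$, whose norm is $O(K/p)$. Since $\|h''\|=O_P(\sqrt p)$, we get
\[
\sup_w\eta^2|\hat s'-\hat s''|=o_P(p^{-1/2}),\qquad \|h'\|^2-\|h''\|^2=o_P(\sqrt p).
\]
By \eqref{HS}, this gives \eqref{cmp} with $\hat\nu'$ in place of $\hat\nu$.

\medskip\noindent\textbf{Third step: comparison of $\hat\nu$ and $\hat\nu'$.}
We may assume $\pi_n>0$. Let the subscript $J$ denote deletion of all bad observations. Apply Lemma \ref{bar} to $(z_j'')_{j\notin J}$, conditionally on $J$, and use \eqref{uS}. This gives
\[
\inf_{\|x\|=1}\Big(\sum_{j\notin J}(x^\top z_j)^2\Big)^{1/2}\ge\sqrt n-O_P(\sqrt p),
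\]
and hence $\Lambda_J=O_P(1)$.

Let $V=N^{-1/2}(z_j)_{j\in J}$, and let $\one$ be the vector of ones. Then $W=W_J+VV^\top$ and $h=h_J+\sqrt\rho\,V\one$. The Woodbury formula gives
\[
Q-Q_J=\rho|J|-e^\top(I+V^\top G_JV)^{-1}e,\qquad e=\sqrt\rho\,\one-V^\top G_Jh_J .
\]
By Lemma \ref{inv},
\begin{equation}\label{wood}
|Q-Q_J|\le C\Lambda_J\eta^{-1}\big(|J|+\|V^\top G_Jh_J\|^2\big).
\end{equation}
Next,
\[
E[z_1z_1^\top;1\in J]=I-(1-\pi_n)(\Sigma+uu^\top)\le C\varepsilon I,\qquad \|E[z_1;1\in J]\|\le\|u\| .
\]
The same two bounds hold with $z_1'$ in place of $z_1$, because $\pi_n\le\rho\varepsilon$.

Let $\mathcal F$ be generated by $J$ and the good observations. For every $\mathcal F$-measurable $x\in\mathbb C^p$,
\[
E(\|V^\top x\|^2\mid\mathcal F)\le\Theta\|x\|^2,\qquad \Theta=\frac{C\varepsilon|J|}{N\pi_n},\qquad E\Theta=\frac{CK}p .
\]
Also $E\|h-h_J\|^2\le C\varepsilon p+n\|u\|^2=O(K)$, so $\|h_J\|^2=O_P(p)$. From \eqref{wood} and the conditional Markov inequality, we obtain
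\[
\int\eta^{-2}|Q-Q_J|\,d|\sigma|=O_P(K),
\]
\[
\big|\|h\|^2-\|h_J\|^2\big|\le2\sqrt{\rho|J|}\,\|V^\top h_J\|+\|h-h_J\|^2=O_P(K).
\]
The same argument applies to $Q'$ and $h'$, with the same $Q_J$ and $h_J$. Finally,
\[
\hat s-\hat s'=(1+\rho\hat s)(1+\rho\hat s')\,\frac{Q-Q'}p,\qquad \sup_w\eta(|\hat s|+|\hat s'|)=O_P(1).
\]
Thus $\int\phi_n\,d(\hat\nu-\hat\nu')=O_P(K/p)$, and \eqref{cmp} follows.\qed

\subsection{Proof of Theorem \ref{th2}(ii) and (iii)}

\textbf{Proof of (ii).}
The idea is that each row containing a large entry places some of the mass of $h$ outside the bulk of the spectrum. Apply \eqref{clt} with $\phi_n=(1-\chi)^2$, where $\chi$ is the cutoff from the proof of Theorem \ref{th1}. This gives
\begin{equation}\label{small}
\|h-\chi(\bW)h\|^2=o_P(\sqrt p).
\end{equation}
Let $x=(X_{11},\dots,X_{1n})^\top$ be the first row of the data matrix, and let $Z$ be the matrix of the remaining rows. Put $\Pi=I-\one\one^\top/n$ and
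\[
a=\frac{\one^\top x}{\sqrt n},\qquad D=\bW_{11}=\frac{\|\Pi x\|^2-n}N,\qquad \varsigma^2=\frac{\|\Pi x\|^2}n=1+\rho D .
\]
Thus $a$ is the first coordinate of $h$.

By uniform integrability, $n^{-1/2}\sum_{j\ge2}X_{1j}\xrightarrow{d}N(0,1)$ and $n^{-1}\sum_{j\ge2}X_{1j}^2\to1$ in probability. So $\varsigma\le2+|X_{11}|/\sqrt n$ outside an event of vanishing probability that does not involve $X_{11}$. For a standard normal variable $\xi$, we have $\sup_tP(|\xi+t|\le\delta(3+|t|))\to0$ as $\delta\to0$. Hence there is an absolute constant $\delta\in(0,1)$ such that, for large $n$,
\begin{equation}\label{stud}
P\big(|a|\ge\delta(1+\varsigma)\mid X_{11}\big)\ge7/8 .
\end{equation}
For a constant $M_1\ge1$ chosen below, let
\[
\mathcal H=\{|D|\ge M_1,\ |a|\ge\delta(1+\varsigma)\},\qquad \theta=P(\mathcal H).
\]

\medskip\noindent\textbf{First step: $\theta=o(p^{-1/2})$.}
Here primes denote removal of the first coordinate. Let $e=Z\Pi x/N$ be the off-diagonal part of the first column of $\bW$. The Schur complement formula and the first row of $(\bW-w)\bG=I$ give
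\[
(\bG h)_1=\bG_{11}\,(a-e^\top\bG'h'),\qquad |D|\,|\bG_{11}|\le1+(|w|+\|e\|)/\eta .
\]
Let $\mathcal G$ be generated by the order statistics of $x$. Then $a$, $D$, $\varsigma$ and $\mathcal H$ are $\mathcal G$-measurable, and $E(\|e\|^2\mid\mathcal G)\le\varsigma^2$. By exchangeability,
\[
E(\Pi xx^\top\Pi\mid\mathcal G)=\frac n{n-1}\varsigma^2\Pi .
\]
Since $Z\Pi Z^\top=n(I+\rho\bW')$, it follows that
\[
E(|e^\top\bG'h'|^2\mid\mathcal G)\le\frac{2\varsigma^2}p\,E\,(\bG'h')^*(I+\rho\bW')\bG'h'\lesssim\varsigma^2 .
\]
By \eqref{HS} for $\chi$ and the Cauchy--Schwarz inequality, on $\mathcal H$ we have
\[
E\big(|(\chi(\bW)h)_1|\mid\mathcal G\big)\le\frac{C(1+\varsigma)(|a|+\varsigma)}{|D|}\le\frac{C'|a|}{\delta\sqrt{M_1}} .
\]
Here $C'$ depends only on $c_0$. Choose $M_1$ so that the right side is at most $|a|/8$. Then, given $\mathcal H$, the event $|(\chi(\bW)h)_1|>|a|/2$ has probability at most $1/4$. Call a row \emph{exceptional} if it satisfies the analogues of both $\mathcal H$ and this event.

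Suppose that $\theta\ge\varepsilon_0/\sqrt p$ along a subsequence, for some $\varepsilon_0>0$. The number of rows satisfying the analogue of $\mathcal H$ is binomial with mean $p\theta\to\infty$. The expected number of exceptional rows is at most $p\theta/4$. So, with probability at least $1/2-o(1)$, at least $p\theta/4$ rows satisfy $\mathcal H$ without being exceptional. Each of them contributes at least $\delta^2/4$ to the left side of \eqref{small}. This contradicts \eqref{small}.

\medskip\noindent\textbf{Second step: a lower bound for $\theta$.}
Let $x^\circ$ be the average of $X_{12},\dots,X_{1n}$, and put $D^\circ=N^{-1}\{\sum_{j\ge2}(X_{1j}-x^\circ)^2-n\}$. Then
\[
D=D^\circ+\frac{n-1}{nN}(X_{11}-x^\circ)^2 .
\]
In particular $D-D^\circ\to0$ in probability. If $P(|D^\circ|>M_1+1)\ge1/2$ along a subsequence, then \eqref{stud} gives $\theta\ge3/8-o(1)$ there, contrary to the first step. So $P(|D^\circ|\le M_1+1)\ge1/2$ for large $n$.

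Let $M=8(2M_1+1)$. If $X_{11}^2>MN$, $|D^\circ|\le M_1+1$ and $|x^\circ|\le1$, then $D\ge M_1$. Together with \eqref{stud}, this shows that for large $n$,
\[
P(\mathcal H\mid X_{11})\ge1/4\qquad\text{on }\{X_{11}^2>MN\}.
\]
Let $\mathcal N$ be the number of indices $j$ with $X_{1j}^2>MN$, and let $\lambda=E\mathcal N$. By symmetry $E[\mathcal N;\mathcal H]\ge\lambda/4$, while $E\mathcal N^2\le\lambda+\lambda^2$. The Cauchy--Schwarz inequality gives $\theta\ge\lambda/(16(1+\lambda))$. By the first step, $\lambda=o(p^{-1/2})$, which is \eqref{nec}.\qed

\medskip\noindent\textbf{Proof of (iii).}
Put $t_n=(np)^{1/4}$. Then $n\sqrt p\asymp t_n^\alpha$ and $\sqrt p\asymp t_n^{4-\alpha}$, with $3\le\alpha<4$. If \eqref{tail} holds, then
\[
E\min(X^4,t_n^2X^2)=\int_0^{t_n}4t^3P(|X|>t)\,dt+t_n^2\int_{t_n}^\infty2tP(|X|>t)\,dt=o(t_n^{4-\alpha}),
\]
so part (i) applies. Conversely, part (ii) gives \eqref{tail} along the sequence $\sqrt M\,t_n$. This sequence tends to infinity, and its consecutive ratios are bounded. Monotonicity of $P(|X|>t)$ then gives \eqref{tail}.\qed

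\end{document}
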